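# A Sharp Integral Test for the Robustness of Contracting Systems to Additive Lévy Noise in Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

## Summary

We determine which additive Lévy noises are tolerated by every contracting system whose metric has a prescribed smoothness. The systems evolve in $\mathbb R^n$, $n\ge2$, and may be time-varying. Their metrics are uniformly bounded above and below, and no bound is imposed on their Jacobians. For metrics of Hölder–Zygmund order $\theta\in[0,2]$, the error from the nominal trajectory is bounded in probability for all such systems if and only if three conditions hold: the small jumps have a finite moment of order $1+\theta/2$, the large jumps have a finite logarithmic moment, and the Gaussian part vanishes when $\theta<2$. For centered noise, we also compute the worst-case $L^p$ error up to dimension-free constants. It is the error of a linear system plus an explicit integral of Lévy–Khintchine type. Finally, we give smooth, time-invariant planar systems, contracting in nearly Euclidean metrics, which explode almost surely under Brownian noise or isotropic stable noise of index above $1+\theta/2$.

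## 1 Introduction

### 1.1 Motivation and Related Work

Contraction theory [1] certifies that the trajectories of a nonlinear system converge to one another. Much of its value in controller and observer design comes from a further expectation: a contracting system should remain near its nominal trajectory when noise is added. Pham 2009 [2] proved this for white noise and state-independent metrics. Dani 2015 [3] treated state-dependent metrics with bounded first and second derivatives, at the price of a noise-dependent loss in the rate; see also the tutorial Tsukamoto 2021 [4].

Han and Chung 2022 [5] brought impulsive noise into this theory. Their bounds cover sums of white noise and compound Poisson shot noise. They are conditional on the number of jumps in a finite interval, and they assume a bound on the jumps of a Lyapunov-like function. The two noise types behave differently in their results. The shot noise bound involves no derivative of the metric, while the white noise bound involves two. They also observe that the two error balls nearly add, as in the Lévy–Khintchine theorem.

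Most Lévy processes, including the stable ones, lie between these two types. This raises two questions. How smooth must a contraction metric be to certify robustness against a given Lévy noise? And how does the error ball depend on the Lévy triplet?

To our knowledge, neither question has been answered. Liu 2026 [6] obtains tight concentration bounds, for white noise and state-independent metrics. Koo 2026 [7] and Wu 2026 [8] study contraction of diffusions under common noise and in Wasserstein distance, through differential conditions that involve the noise coefficients. Pham 2013 [9] states a white noise bound free of metric derivatives, which cannot hold in that generality (Remark 2).

For stable linear systems, boundedness in probability requires only a logarithmic moment of the large jumps [10, Section 17]. At the other extreme, Scheutzow 1993 [11] showed that additive white noise can make a globally stable planar system explode. Contraction is much stronger than global stability, and contraction in a constant metric rules out such explosions.

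### 1.2 Contributions

Suppose the second differences of the metric at scale $r$ are at most of order $w(r)^2$, where $w$ is a concave modulus satisfying a summability condition (Definition 1). For noise with Gaussian covariance $\Sigma$ and Lévy measure $\nu$, the governing quantity is

$$
R=w'(0)\operatorname{tr}\Sigma+\int |z|\,w(|z|)\,\nu(dz). \tag{1}
$$

It measures how fast a contracting flow can turn centered noise into a steady drift. For uniformly bounded metrics and contraction rate $\alpha$, we prove the following.

- **An error bound** (Theorem 1). Square-integrable noise with $R<\infty$ gives an infinite-horizon mean-square bound at the full rate $\alpha$. The noise may be state-dependent, of infinite activity, and of any intensity.
- **The size of the error ball** (Theorem 2). For $n\ge2$ and centered additive noise $L$, the worst-case $L^p$ error is comparable to $\|L(1/\alpha)\|_p+R/\alpha$.
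- **An integral test** (Theorem 3). For $n\ge2$, the whole class tolerates $L$ exactly when (1), restricted to small jumps, is finite and the large jumps have a logarithmic moment. For Hölder order $\theta$ and stable index $\beta<2$, the condition is $\beta<1+\theta/2$.
- **Explosion** (Theorem 4). Strictly above this threshold, a smooth time-invariant contracting planar system can explode in finite time.

The converse statements concern the class as a whole, and their proofs use arbitrarily large gains. An individual system may tolerate rougher noise.

Several ideas in the proofs have antecedents. Perturbing a nearly optimal curve is the standard route to semiconcavity [12]. Metrics with a narrow valley go back to Hartman and Wintner [13], and Lytchak and Yaman [14] study geodesics of Hölder metrics. Katzenberger [15] analyzes the drift that noise induces along a strongly attracting manifold. Our martingale comparison is in the spirit of Pisier [16] and of Kallenberg and Sztencel [17].

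### 1.3 Paper Organization

Section 2 collects notation and background. Section 3 defines the systems and estimates their distance functions. Section 4 proves Theorems 1–3 and specializes them to Hölder metrics. Section 5 contains the explosive example, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Terminology and Mathematical Notation

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. We set $r_+=\max\{r,0\}$ and $0\cdot\infty=0$. Second differences in the state variable are denoted by

$$
\Delta_zg(x)=g(x+z)+g(x-z)-2g(x).
$$

A process $X$ is *bounded in probability* if $\sup_t\mathbb P(|X(t)|>r)\to0$ as $r\to\infty$. Initial states are deterministic.

### 2.2 Lévy Processes

A Lévy process in $\mathbb R^n$ with triplet $(b,\Sigma,\nu)$ has the Lévy–Itô decomposition [10]

$$
L(t)=\underbrace{\Sigma^{1/2}W(t)+\int_0^t\!\!\int_{|z|\le1}z\,\tilde N(ds,dz)}_{L_0(t)}
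+\underbrace{bt+\int_0^t\!\!\int_{|z|>1}z\,N(ds,dz)}_{L_1(t)}. \tag{2}
$$

Here $W$ is a standard Brownian motion, $N$ is a Poisson random measure of intensity $ds\,\nu(dz)$, and $\tilde N$ is its compensated version. If $L$ is integrable and centered, its generator is

$$
\mathcal Lg(x)=\tfrac12\operatorname{tr}\big(\Sigma\nabla^2g(x)\big)+\int\big[g(x+z)-g(x)-\nabla g(x)\cdot z\big]\nu(dz).
$$

For any $L$, the generator $\mathcal L_0$ of $L_0$ is the same expression with the integral restricted to $|z|\le1$.

### 2.3 Useful Results

Let $1\le p<\infty$. Martingale differences $X_j$ with values in a Hilbert space satisfy the Burkholder–Davis–Gundy inequality

$$
\Big\|\sum X_j\Big\|_p\le C_p\Big\|\Big(\sum|X_j|^2\Big)^{1/2}\Big\|_p, \tag{3}
$$

where $C_p$ depends only on $p$ [17]. For independent centered $X_j$, the reverse inequality holds as well (Marcinkiewicz–Zygmund). For independent integrable $X_j$, symmetrization bounds $\|\sum(X_j-\mathbb EX_j)\|_p$ by twice the right side of (3).

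**Lemma 1 (Large Jumps).** *If $\int_{|z|>1}\log|z|\,\nu(dz)<\infty$, then $\int_0^te^{-\alpha(t-s)}|dL_1(s)|$ is bounded in probability for every $\alpha>0$.*

*Proof.* Let $T_i$ and $\xi_i$ be the times and values of the large jumps, if there are any. By time reversal, the integral is stochastically dominated by $|b|/\alpha+\sum_ie^{-\alpha T_i}|\xi_i|$. Almost surely $T_i/i$ has a positive limit and $i^{-1}\log|\xi_i|\to0$, so the series converges. ∎

## 3 Problem Setup

### 3.1 System Dynamics and Assumptions

We compare the perturbed and nominal systems

$$
dx=f(t,x)\,dt+dL(t),\qquad \dot y=f(t,y). \tag{4}
$$

Both $f$ and its Jacobian $F=\nabla_xf$ are continuous, so (4) has a unique solution up to a possible explosion time. Our upper bound covers the more general system

$$
dx=f(t,x)\,dt+dZ(t)+dA(t). \tag{5}
$$

**Assumption 1 (Noise).** The process $A$ is adapted, càdlàg, and of finite variation on bounded intervals, with $A(0)=0$. The martingale $Z$ has the form

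$$
Z(t)=\int_0^t\sigma(s)\,dW(s)+\int_0^t\!\!\int\xi(s,z)\,\tilde N(ds,dz),
$$

where $\sigma,\xi$ are predictable, $\operatorname{tr}(\sigma\sigma^T)\le\gamma^2$, $|\xi(s,z)|\le|z|$, and $\int\min\{|z|,|z|^2\}\nu(dz)<\infty$.

State-dependent coefficients are included by evaluating them along the solution and setting them to zero after an explosion.

**Definition 1 (Admissible Modulus).** A *modulus* is a concave nondecreasing function $w:(0,\infty)\to(0,1]$ which equals $1$ for large arguments. It is *admissible* if, for some $c_w\ge1$,

$$
\min\Big\{1,\sum_{j\ge1}w(2^{-j}r)\Big\}\le c_w\,w(r)\qquad\text{for all }r>0. \tag{6}
$$

We put $\Phi(r)=rw(r)$, $\Phi(0)=0$, and $w'(0)=\lim_{r\downarrow0}w(r)/r\in(0,\infty]$.

By concavity, $w(r)/r$ is nonincreasing, and

$$
w(r)=\int\min\{1,r/\varepsilon\}\,\mu(d\varepsilon) \tag{7}
$$

for a probability measure $\mu$ with bounded support in $[0,\infty)$, where $r/0=\infty$. In particular, $w'(0)=\int\mu(d\varepsilon)/\varepsilon$.

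The main examples are the Hölder moduli

$$
w_{\theta,\ell}(r)=\min\{1,(r/\ell)^{\theta/2}\},\qquad 0\le\theta\le2,\quad \ell>0.
$$

They satisfy (6) with $c_w=(2^{\theta/2}-1)^{-1}$ if $\theta>0$, and with $c_w=1$ if $\theta=0$. From now on, $w$ is admissible and $\alpha>0$.

### 3.2 Incremental Stability

**Definition 2 (Contracting Class).** We write $f\in\mathcal C(\alpha,\chi,w)$ if there is a $C^1$ symmetric matrix function $M(t,x)$ such that, everywhere,

$$
I\le M\le\chi I,\qquad \dot M+F^TM+MF\le-2\alpha M,\qquad |\Delta_zM|\le2\chi\,w(|z|)^2. \tag{8}
$$

Here $\dot M=\partial_tM+(f\cdot\nabla_x)M$.

For $w\equiv1$, the last condition follows from the first. For $w_{2,\ell}$, it amounts to a bound on second derivatives, as in [3, 5]. In general, a metric with $I\le M\le\chi I$ and $|\Delta_zM|\le C|z|^\theta$ satisfies it with $w_{\theta,\ell}$ for some $\ell$.

Let $d_t$ be the Riemannian distance of $M(t,\cdot)$, so that $|x-y|\le d_t(x,y)\le\sqrt\chi\,|x-y|$. Under (8), the nominal flow shrinks lengths of curves at rate $\alpha$. Hence any two nominal solutions satisfy the basic contraction inequality [1]

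$$
d_t(y_1(t),y_2(t))\le e^{-\alpha(t-s)}d_s(y_1(s),y_2(s)),\qquad s\le t. \tag{9}
$$

Nominal solutions are global. Indeed, near any finite time some solution exists, and the shrinking of lengths keeps every other solution within a bounded distance of it.

The next lemma is the source of the exponent $1+\theta/2$.

**Lemma 2 (Cost of One Kick).** *Let $M$ satisfy (8), fix $t$ and $y$, and put $U=d_t(\cdot,y)$. There is a Borel map $\pi:\mathbb R^n\to\mathbb R^n$ with $|\pi|\le\sqrt\chi$ such that, for all $x,z$,*

$$
U(x+z)\le\Big[\big(U(x)+\pi(x)\cdot z\big)_+^2+5\chi|z|^2\Big]^{1/2}+4\chi c_w\Phi(|z|). \tag{10}
$$

*Proof.* Let $z\neq0$ and abbreviate $w=w(|z|)$.

*Step 1: first differences of $M$.* For a unit vector $e$, put $a_k=e^TM(x+kz)e$ and $\lambda=(a_1-a_{-1})/2$. By (8), the sequence $a_k-\chi w^2k^2$ is concave on $\mathbb Z$. Thus $0\le a_k\le\chi+k\lambda+\chi w^2k^2$ for every $k$. Taking $k=\pm\lceil1/w\rceil$ gives $|\lambda|\le3\chi w$. Therefore

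$$
|M(x+z)-M(x-z)|\le6\chi w. \tag{11}
$$

*Step 2: second differences of $U$.* Let $x\ne y$. Take a curve $c:[0,T]\to\mathbb R^n$ from $x$ to $y$ of unit $M$-speed, so that $|c'|\le1$. For $0<l\le U(x)$, the curves

$$
c_\pm(s)=c(s)\pm(1-s/l)_+z
$$

join $x\pm z$ to $y$. Write $M_\pm=M(c_\pm(s))$. For $s<l$, the mean of their squared speeds is

$$
c'^T\frac{M_++M_-}2c'-\frac{z^T(M_+-M_-)c'}l+\frac{z^T(M_++M_-)z}{2l^2}
\le1+\chi\Big(w^2+\frac{6w|z|}l+\frac{|z|^2}{l^2}\Big),
$$

by (8), (11) and monotonicity of the modulus. Since $\sqrt{1+r}\le1+r/2$, the two lengths add up to at most $2T+\chi(lw^2+6w|z|+|z|^2/l)$. Let $T\downarrow U(x)$ and choose $l=\min\{U(x),|z|/w\}$. This gives

$$
\Delta_zU(x)\le8\chi\Phi(|z|)+\chi|z|^2/U(x). \tag{12}
$$

*Step 3: a one-sided expansion.* Let $U$ be differentiable at $x\neq y$, and put $\pi=\nabla U(x)$ and $r=\sqrt\chi|z|$. If $r>U(x)$, then $U(x+z)\le2r$ and (10) holds.

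If $r\le U(x)$, use the telescoping identity

$$
U(x+z)-U(x)-\pi\cdot z=\sum_{j\ge1}2^{j-1}\Delta_{2^{-j}z}U(x+2^{-j}z).
$$

Here $U(x+2^{-j}z)\ge U(x)/2$. By (12), the sum is at most $4\chi|z|\sum_{j\ge1}w(2^{-j}|z|)+r^2/U(x)$. The left side is also at most $2r$. Hence (6) gives

$$
U(x+z)\le U(x)+\pi\cdot z+r^2/U(x)+4\chi c_w\Phi(|z|).
$$

Since $0\le U+\pi\cdot z\le2U$, we have $(U+\pi\cdot z+r^2/U)^2\le(U+\pi\cdot z)^2+5r^2$. This proves (10) at $x$.

Points of differentiability are dense by Rademacher's theorem. Passing to limits, for every $x$ the set of $\pi$ with $|\pi|\le\sqrt\chi$ that satisfy (10) for all $z$ is nonempty. These sets are compact and have a closed graph, so they admit a Borel selection. ∎

## 4 Stochastic Contraction Theorems

### 4.1 The Error Bound

We first deliver the noise in discrete kicks. Fix $h>0$ and $t_k=kh$. Let $z_k$ and $a_k$ be the increments of $Z$ and $A$ over $(t_{k-1},t_k]$. Let $x^h$ start at $x_0$, follow the nominal flow between grid times, and jump by $z_k+a_k$ at $t_k$.

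Thus $x^h$ solves (5) with $Z+A$ replaced by its piecewise constant sampling. As $h\to0$, the sampled path converges locally boundedly at almost every time. Subtracting the noise and applying Grönwall's inequality shows that, along dyadic refinements, $x^h(t)\to x(t)$ at every grid time before explosion.

**Lemma 3 (Domination by a Linear System).** *Let $f\in\mathcal C(\alpha,\chi,w)$. There are a Hilbert space $\mathbb H$ and $\mathcal F_{t_{j-1}}$-measurable linear maps $B_j:\mathbb R^n\to\mathbb H$ of norm at most $\sqrt{6\chi}$ such that, with $H_k=\sum_{j\le k}e^{-\alpha(t_k-t_j)}B_jz_j$,*

$$
|x^h(t_k)-y(t_k)|\le|H_k|+\sqrt\chi e^{-\alpha t_k}|x_0-y_0|+\sum_{j\le k}e^{-\alpha(t_k-t_j)}\big(4\chi c_w\Phi(|z_j|)+\sqrt\chi|a_j|\big). \tag{13}
$$

*Proof.* Let $\mathbb H=\mathbb R\oplus\mathbb R^n\oplus\mathbb R^n\oplus\cdots$, and let $\iota_k$ be the inclusion of the $k$th copy of $\mathbb R^n$. Start with $H_0=0$. Put $e_k=H_{k-1}/|H_{k-1}|$, or let $e_k$ be the unit vector of the first summand if $H_{k-1}=0$. Let $\pi_k$ be the vector from Lemma 2 for $U=d_{t_k}(\cdot,y(t_k))$ at the point $x^h(t_k-)$. Define

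$$
B_kz=(\pi_k\cdot z)e_k+\sqrt{5\chi}\,\iota_kz.
$$

The two terms are orthogonal. This gives the norm bound, and also

$$
|H_k|^2=(e^{-\alpha h}|H_{k-1}|+\pi_k\cdot z_k)^2+5\chi|z_k|^2.
$$

Let $D_k=d_{t_k}(x^h(t_k),y(t_k))$, and write the right side of (13) as $|H_k|+S_k$. The function $\psi(r)=[(r+\pi_k\cdot z_k)_+^2+5\chi|z_k|^2]^{1/2}$ is nondecreasing and $1$-Lipschitz. If $D_{k-1}\le|H_{k-1}|+S_{k-1}$, then (9) and (10) yield

$$
D_k\le\psi(e^{-\alpha h}D_{k-1})+4\chi c_w\Phi(|z_k|)+\sqrt\chi|a_k|
\le\psi(e^{-\alpha h}|H_{k-1}|)+S_k\le|H_k|+S_k.
$$

Since $D_0\le S_0$, induction proves (13). ∎

**Lemma 4 (Mean Cost of a Step).** *Under Assumption 1, put $R=w'(0)\gamma^2+\int\Phi(|z|)\nu(dz)$. Then $\mathbb E[\Phi(|z_k|)\mid\mathcal F_{t_{k-1}}]\le4Rh$.*

*Proof.* Assume $R<\infty$. By (7), $\Phi=\int\Phi_\varepsilon\,\mu(d\varepsilon)$, where $\Phi_\varepsilon(r)=\min\{r,r^2/\varepsilon\}$ is $2$-Lipschitz. Split $z_k=z'+z''$, where $z''$ is the compensated integral over $|z|>\varepsilon$. Then $\Phi_\varepsilon(|z_k|)\le|z'|^2/\varepsilon+2|z''|$. Its conditional mean is at most

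$$
\frac h\varepsilon\Big(\gamma^2+\int_{|z|\le\varepsilon}|z|^2\nu(dz)\Big)+4h\int_{|z|>\varepsilon}|z|\,\nu(dz).
$$

If $\mu$ charges $0$, then $\gamma=0$, and at $\varepsilon=0$ we have $z'=0$ and no first term. Integrating against $\mu$ proves the claim. ∎

**Theorem 1 (Infinite-Horizon Lévy Contraction Theorem).** *Let $n\ge1$ and $f\in\mathcal C(\alpha,\chi,w)$. Suppose Assumption 1 holds, and that $R$ from Lemma 4 and $V=\gamma^2+\int|z|^2\nu(dz)$ are finite. Then the solution of (5) almost surely does not explode. For every $t$,*

$$
|x(t)-y(t)|\le\sqrt\chi\Big(e^{-\alpha t}|x_0-y_0|+\int_0^te^{-\alpha(t-s)}|dA(s)|\Big)+\rho(t), \tag{14}
$$

*where the random variable $\rho(t)$ satisfies*

$$
\|\rho(t)\|_2\le\chi c_w\Big(5\sqrt{\frac V\alpha}+\frac{16R}\alpha\Big).
$$

*Proof.* Fix $T$, and stop $Z$ and $A$ at $\tau_r=\inf\{t:|x(t)|>r\}$. The stopped noise satisfies Assumption 1. Its solution is global, since it follows the nominal flow after $\tau_r$.

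Apply Doob's inequality to the martingale $e^{\alpha t_k}H_k$, and Lemma 4 to the sum in (13). They show that the maximum of (13) over $t_k\le T$ is bounded in probability, uniformly in $h$ and $r$. By dyadic refinement and right-continuity, so is $\sup_{t\le T\wedge\tau_r}|x(t)-y(t)|$. Hence $\mathbb P(\tau_r\le T)\to0$ as $r\to\infty$, and there is no explosion.

Now fix $t=t_k$ and let $h\to0$. Orthogonality of martingale differences gives

$$
\|H_k\|_2^2\le\frac{6\chi Vh}{1-e^{-2\alpha h}}\longrightarrow\frac{3\chi V}\alpha.
$$

Split each $\Phi(|z_j|)$ into its conditional mean and a martingale difference. By Lemma 4, the discounted sum of the means is at most $4R/\alpha+o(1)$. Since $\Phi(r)\le r$, the discounted sum of the differences has $L^2$ norm at most $\sqrt{V/(2\alpha)}+o(1)$. The discounted sum of the $|a_j|$ is at most $e^{\alpha h}$ times the integral in (14). Fatou's lemma and $\sqrt3+2\sqrt2<5$ finish the proof. ∎

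**Remark 1.** Consider the setting of [5], with white noise of size $\gamma$, shot noise of intensity $\lambda$ and jumps bounded by $\eta$, and $|\Delta_zM|\le m''|z|^2$. Put the shot noise in $A$ and take $w=w_{2,\ell}$ with $\ell^2=2\chi/m''$. Then

$$
\|x(t)-y(t)\|_2\le\sqrt\chi e^{-\alpha t}|x_0-y_0|+\sqrt\chi\,\eta\sqrt{\frac{\lambda^2}{\alpha^2}+\frac\lambda{2\alpha}}+\frac{5\chi\gamma}{\sqrt\alpha}+\frac{12\gamma^2\sqrt{\chi m''}}\alpha.
$$

This needs no conditioning on the number of jumps, no hypothesis on the jumps of a Lyapunov function, and no smallness of $\gamma$.

### 4.2 Main Results

We now construct systems that produce a drift of order $R$. Write $x=(u,v)\in\mathbb R\times\mathbb R^{n-1}$ and consider metrics $M=\operatorname{diag}(1+q,I)$. For a vector field $X=(X_1,X_2)$ and a displacement $\delta x=(\delta u,\delta v)$, put

$$
\mathcal T[X]=(1+q)\,\delta u\,\delta X_1+\delta v\cdot\delta X_2+\tfrac12(X\cdot\nabla q)\,\delta u^2, \tag{15}
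$$

where $\delta X=(\nabla X)\delta x$. This expression is linear in $X$. The contraction inequality in (8) reads

$$
\mathcal T[f]+\tfrac12\partial_tq\,\delta u^2\le-\alpha\,\delta x^TM\delta x.
$$

Let $\chi>1$ and $\kappa=\min\{1/3,\sqrt{\chi-1}\}$. With $\mu$ from (7) and $\tau>0$, define

$$
G_\tau(v)=\kappa\int\Big(\sqrt{(\varepsilon+\tau)^2+|v|^2}-(\varepsilon+\tau)\Big)\mu(d\varepsilon),
$$

$$
g=\nabla G_\tau,\qquad q=|g|^2,\qquad X_\tau=(q/2,\,-g). \tag{16}
$$

The function $G_\tau$ is smooth and convex, and its derivatives of every positive order are bounded. The function $q$ is radial, nondecreasing in $|v|$, and positive for $v\ne0$.

The field $X_\tau$ acts as a ratchet. It returns the state to the axis $v=0$, and it increases $u$ while doing so, whichever way the state was displaced.

**Lemma 5 (Contracting Ratchets).** *The following systems belong to $\mathcal C(\alpha,\chi,w)$:*

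*(a) $f=-\alpha x+KX_\tau$, for all constants $\tau>0$ and $K\ge0$;*

*(b) $f=-2\alpha x+K(t)X_{\tau(t)}$, for $\tau(t)=e^{-\alpha t}$ and every continuous $K(t)\ge0$.*

*Proof.* Put $s=\sqrt{(\varepsilon+\tau)^2+|v|^2}\ge\max\{\varepsilon,|v|\}$. Then $g=\kappa\int(v/s)\,d\mu$ and $\int s^{-1}d\mu\le w(|v|)/|v|$. The first two derivatives of $v/s$ have norms at most $1/s$ and $6/s^2$. It follows that

$$
0\le q\le\kappa^2w(|v|)^2,\qquad|\nabla^2q|\le14\kappa^2w(|v|)^2/|v|^2.
$$

If $|v|\ge2|z|$, apply the second bound on the segment $[v-z,v+z]$. If $|v|<2|z|$, apply the first bound and $w(3|z|)\le3w(|z|)$. In both cases $|\Delta_zq|\le18\kappa^2w(|z|)^2$. So $M$ satisfies the first and third conditions of (8).

Write $\langle a,a'\rangle=a^T(\nabla^2G_\tau)a'$, a positive semidefinite form. Since $1+q\le2$,

$$
\mathcal T[X_\tau]=(1+q)\langle g\,\delta u,\delta v\rangle-\langle\delta v,\delta v\rangle-\langle g\,\delta u,g\,\delta u\rangle\le0.
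$$

Since $v\cdot\nabla q\ge0$, we also have $\mathcal T[-x]\le-\delta x^TM\delta x$. This proves (a).

For (b), the inequality $|\partial_\tau(1/s)|\le1/(\tau s)$ gives $\partial_tq\le2\alpha q$. The additional term $-\alpha x$ absorbs this. ∎

We record two facts about (16). First, we measure progress along the axis by

$$
Y=u+\tfrac14G_\tau(v).
$$

It satisfies $|Y|\le2|x|$, $|\nabla Y|\le2$, and

$$
X_\tau\cdot\nabla Y=\tfrac14q,\qquad x\cdot\nabla Y=Y+\tfrac14D, \tag{17}
$$

where $D=v\cdot g-G_\tau$. The function $D$ vanishes at $v=0$ and lies between $0$ and $\kappa\int(\varepsilon+\tau)\,d\mu$.

Second, after possibly exchanging the first two coordinates,

$$
\lim_{\tau\downarrow0}\mathcal LG_\tau(0)\ge\kappa R/12, \tag{18}
$$

with $R\in[0,\infty]$ as in (1). To see this, let $R^{(i)}$ be (1) for the noise with coordinate $i$ deleted. Deleting one of the first two coordinates of any $z$ leaves a vector of norm at least $|z|/\sqrt2$. Also $\Phi(r/\sqrt2)\ge\Phi(r)/2$. Hence $R^{(1)}+R^{(2)}\ge R/2$, and we may assume $R^{(1)}\ge R/4$. Now (18) follows from monotone convergence and $\sqrt{\varepsilon^2+r^2}-\varepsilon\ge\Phi_\varepsilon(r)/3$.

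Define the *worst-case error* of (4) by

$$
\mathcal E_p=\sup\big\{\|x(t)-y(t)\|_p:\ f\in\mathcal C(\alpha,\chi,w),\ x_0=y_0,\ t\ge0\big\},
$$

where the error is infinite after an explosion.

**Theorem 2 (Lévy–Khintchine Estimate for the Error Ball).** *Let $n\ge2$, $\chi>1$ and $1\le p<\infty$. Let $L$ be an integrable centered Lévy process, with $R$ as in (1). Then, in $[0,\infty]$,*

$$
\max\Big\{\frac12\|L(1/\alpha)\|_p,\ \frac\kappa{96}\frac R\alpha\Big\}\le\mathcal E_p\le C_p\,\chi c_w\Big(\|L(1/\alpha)\|_p+\frac R\alpha\Big). \tag{19}
$$

*Here $\kappa=\min\{1/3,\sqrt{\chi-1}\}$, and $C_p$ depends only on $p$. The lower bound persists if the supremum is restricted to smooth, globally Lipschitz, time-invariant systems with smooth time-invariant metrics.*

*Proof. Upper bound.* Assume the right side is finite. Theorem 1, with $Z=L_0$ and $A=L_1$, excludes explosion. Now apply Lemma 3 with $Z=L$, $A=0$ and $h\le1/\alpha$. Put

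$$
\mathcal Q=\Big\|\Big(\sum_{j\le k}e^{-2\alpha(t_k-t_j)}|z_j|^2\Big)^{1/2}\Big\|_p.
$$

By (3), $\|H_k\|_p\le C_p\sqrt\chi\,\mathcal Q$. The $z_j$ are independent and $\Phi(r)\le r$, so symmetrization and Lemma 4 give

$$
\Big\|\sum_{j\le k}e^{-\alpha(t_k-t_j)}\Phi(|z_j|)\Big\|_p\le C_p\mathcal Q+\frac{4Rh}{1-e^{-\alpha h}}.
$$

Counting backward from $k$, divide the indices into blocks of $\lceil1/(\alpha h)\rceil$ steps. Block $i\ge0$ spans a time of at most $2/\alpha$, and its discount factors are at most $e^{-i}$. The reverse of (3), applied to each block, yields

$$
\mathcal Q\le C_p\sum_{i\ge0}e^{-i}\|L(2/\alpha)\|_p\le4C_p\|L(1/\alpha)\|_p.
$$

Letting $h\to0$ in (13) proves the upper bound.

*The linear term.* Take $f=-\alpha x$, $M=I$ and $x_0=0$. Exchangeability of the increments of $L$ gives

$$
\mathbb E[x(1/\alpha)\mid L(1/\alpha)]=(1-e^{-1})L(1/\alpha).
$$

Jensen's inequality proves the first lower bound.

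*The drift term.* Take the system of Lemma 5(a) with $x_0=0$, so that $y\equiv0$. As $f$ and $Y$ are Lipschitz and $L$ is integrable, Itô's formula and (17) give

$$
\frac d{dt}\mathbb EY=-\alpha\,\mathbb EY+\tfrac14\mathbb EJ_K(v(t)),\qquad J_K=Kq+\mathcal LG_\tau-\alpha D.
$$

The function $\mathcal LG_\tau-\alpha D$ is bounded and continuous. The function $q$ vanishes at $0$ and is bounded away from zero outside each neighborhood of $0$. Hence $\inf_vJ_K\to\mathcal LG_\tau(0)$ as $K\to\infty$.

Let $t\to\infty$ and then $K\to\infty$. Since $|Y|\le2|x|$, we obtain $\mathcal E_p\ge\mathcal LG_\tau(0)/(8\alpha)$. Now apply (18). ∎

**Remark 2.** For Brownian noise and $w\equiv1$, we have $R=\infty$. So the rate, the noise level and the condition number do not bound the mean-square error, even for globally Lipschitz systems with $\chi$ close to $1$. This contradicts Theorem 2 of [9] as stated. The proof of Proposition 2 there does not account for the change of the metric between the original and the perturbed curve.

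We say that $f$ *tolerates* $L$ if, for every $x_0=y_0$, the solution of (4) almost surely does not explode and $x-y$ is bounded in probability.

**Theorem 3 (Integral Test).** *Let $n\ge2$ and $\chi>1$, and let $L$ be any Lévy process in $\mathbb R^n$. The following are equivalent.*

*(i) Every $f\in\mathcal C(\alpha,\chi,w)$ tolerates $L$.*

*(ii) Statement (i) holds, and the bound in probability is uniform over $f$ and $x_0=y_0$.*

*(iii) The Lévy triplet satisfies*

$$
w'(0)\operatorname{tr}\Sigma+\int_{|z|\le1}|z|\,w(|z|)\,\nu(dz)<\infty
\qquad\text{and}\qquad
\int_{|z|>1}\log|z|\,\nu(dz)<\infty. \tag{20}
$$

*If only the first condition in (20) fails, the class contains a smooth system with $f(t,0)=0$ whose perturbed solution from $0$ satisfies $|x(t)|\to\infty$ in probability. This system is globally Lipschitz in $x$ on every bounded time interval.*

*Proof.* Theorem 1 with $Z=L_0$ and $A=L_1$, together with Lemma 1, shows that (iii) implies (ii). Clearly (ii) implies (i). It remains to refute (i) when (iii) fails.

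Suppose the logarithmic moment is infinite. Take $f=-\alpha x$ and $x_0=0$. Then $x(t)$ is infinitely divisible, and its Lévy measure gives the set $\{|z|>1\}$ the mass

$$
\int_0^t\nu(|z|>e^{\alpha s})\,ds\longrightarrow\infty.
$$

These masses stay bounded along any weakly convergent sequence of infinitely divisible laws [10, Theorem 8.7]. So $x$ is not bounded in probability.

Suppose instead that only the first condition fails. Take the system of Lemma 5(b). By (18) applied to $L_0$, we may assume that

$$
m(t):=\mathcal L_0G_{\tau(t)}(0)\longrightarrow\infty.
$$

We choose $K(t)$ so that

$$
K(t)q+\mathcal L_0G_{\tau(t)}-2\alpha D\ge m(t)-1\qquad\text{for all }t,v. \tag{21}
$$

On $j\le t\le j+1$, joint continuity gives (21) for $v$ in some ball around $0$, whatever the value of $K\ge0$. Outside that ball, $q$ is bounded away from zero and the other terms are bounded. So (21) holds there once $K$ exceeds some constant $K_j$. Take any smooth $K\ge0$ above all these local thresholds.

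Let $Y(t)=u(t)+\frac14G_{\tau(t)}(v(t))$. Since $\partial_tG_{\tau(t)}\ge0$, Itô's formula, (17) and (21) give

$$
Y(t)\ge\frac14\int_0^te^{-2\alpha(t-s)}(m(s)-1)\,ds+\int_0^te^{-2\alpha(t-s)}d\mathcal M(s)-2\int_0^te^{-2\alpha(t-s)}|dL_1(s)|.
$$

Here $\mathcal M$ is a martingale with $d\langle\mathcal M\rangle\le4\,\mathbb E|L_0(1)|^2\,ds$. The first term tends to infinity. The second is bounded in $L^2$, and the third is bounded in probability by Lemma 1. Since $|Y|\le2|x|$, we conclude that $|x(t)|\to\infty$ in probability, while $y\equiv0$. ∎

### 4.3 For Hölder Metrics

For $w=w_{\theta,\ell}$, the slope $w'(0)$ is finite only when $\theta=2$. Theorem 3 therefore takes the following form.

**Corollary 1.** *Let $n\ge2$, $\chi>1$, $\ell>0$ and $0\le\theta\le2$. Every system in $\mathcal C(\alpha,\chi,w_{\theta,\ell})$ tolerates $L$ if and only if*

$$
\int_{|z|\le1}|z|^{1+\theta/2}\nu(dz)+\int_{|z|>1}\log|z|\,\nu(dz)<\infty
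$$

*and either $\Sigma=0$ or $\theta=2$.*

Among noises with a logarithmic moment, this gives the following classification.

| Smoothness of the metric | Noises tolerated by the whole class |
|---|---|
| No quantitative smoothness ($\theta=0$) | Exactly those of finite variation |
| Order $0<\theta<2$ | Exactly those with $\Sigma=0$ and a finite small-jump moment of order $1+\theta/2$ |
| Bounded second derivatives ($\theta=2$) | All |

**Remark 3.** A non-deterministic stable noise of index $\beta<2$ passes the test exactly when $\beta<1+\theta/2$, so the critical index fails. The test does not depend on $\alpha$, $\chi$, $\ell$ or the amplitude of the noise. Faster contraction, a condition number closer to $1$, and weaker noise therefore cannot compensate for insufficient smoothness.

## 5 Example: An Explosive 2D Nonlinear System

The ratchet used in Theorem 3 has a gain that grows with time. Strictly above the threshold, the gain can instead grow with the state, and the instability becomes a finite-time explosion.

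**Theorem 4 (Noise-Induced Explosion).** *Let $0<\theta<2$, $\chi>1$ and $\alpha,\ell>0$. Let $L$ be an integrable Lévy process in $\mathbb R^2$ such that, for some $\beta>1+\theta/2$,*

$$
\liminf_{r\downarrow0}\ r^{\beta-2}\Big(\Sigma_{22}+\int_{|z|\le1}\min\{z_2^2,r^2\}\,\nu(dz)\Big)>0. \tag{22}
$$

*Then there is a smooth time-invariant $f\in\mathcal C(\alpha,\chi,w_{\theta,\ell})$, with $f(0)=0$ and a smooth time-invariant metric, for which the perturbed system (4) explodes almost surely from every initial state.*

Condition (22) holds for every nonzero multiple of planar Brownian motion, with $\beta=2$. It also holds for isotropic stable noise of index $\beta>1+\theta/2$.

*Proof. Step 1: the system.* Put $a=\theta/2$. Let $\kappa\in(0,1]$ be small, let $c=\kappa\sqrt a/80$, and let $K\ge1$ be a gain to be chosen last. For $x=(u,v)$, define

$$
\phi(u)=\frac1{1+Ke^{cu}},\qquad S=\phi(u)+v^2,\qquad Q(S)=\kappa^2\Big(\frac S{1+S}\Big)^a,\qquad P=\sqrt{Q'(S)}.
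$$

Put $q=Q(S)$, $\Psi_0=Ke^{cu+v^2}$ and $\Psi=v^2\Psi_0$. The metric and the system are

$$
M=\operatorname{diag}(1+q,1),\qquad f=-2\alpha x+X,\qquad X=\Big(\frac{(P/40-c)\Psi}{1+q},\ -\partial_v\Psi\Big).
$$

From $Q'=a\kappa^2S^{a-1}(1+S)^{-a-1}$ and $1+S\le2(1+v^2)$, we obtain

$$
SP\le1,\qquad SP^2\le1,\qquad|P'|\le P/S,\qquad c\le(1+v^2)P/40. \tag{23}
$$

Also $0<\phi\le\min\{1,S\}$, $-c\phi\le\phi'\le0$, and $|\phi''|\le c^2\phi$.

*Step 2: smoothness of the metric.* The function $s=\sqrt S$ is $1$-Lipschitz, and $|\nabla^2S|\le2$. With $|Q''|\le2Q'/S$, this gives

$$
0\le q\le\kappa^2\min\{1,s^\theta\},\qquad|\nabla^2q|\le10Q'\le10\kappa^2s^{\theta-2}.
$$

Treating the cases $s\ge2|z|$ and $s<2|z|$ as in Lemma 5, we find $|\Delta_zq|\le18\kappa^2\min\{1,|z|^\theta\}$. Fix $\kappa$ so small that the first and third conditions of (8) hold. This choice does not depend on $K$.

*Step 3: contraction.* Since $c\Psi=\partial_u\Psi$, formula (15) gives

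$$
\mathcal T[X]=-\delta x^T(\nabla^2\Psi)\delta x-\tfrac12\partial_v\Psi\,\partial_vq\,\delta u^2+\tfrac1{40}\delta u\,\delta(P\Psi)-X_1\partial_vq\,\delta u\,\delta v-\tfrac12X_1\partial_uq\,\delta u^2. \tag{24}
$$

Introduce

$$
m=cv\,\delta u+2(1+v^2)\delta v,\qquad k=\sqrt{1+v^2}\,vP\,\delta u,\qquad\varrho^2=m^2+k^2.
$$

Direct differentiation shows that

$$
\delta\Psi=\Psi_0vm,\qquad
\delta x^T(\nabla^2\Psi)\delta x=\Psi_0\big[m^2+(2v^2-2)\delta v^2\big],\qquad
\tfrac12\partial_v\Psi\,\partial_vq\,\delta u^2=2\Psi_0k^2.
$$

By (23), $2|\delta v|\le|m|+|k|/40$. Hence $|\delta v|\le\varrho$ and $2\delta v^2\le\frac34m^2+\frac32(k/40)^2$. The first two terms of (24) therefore add up to at most $-\Psi_0\varrho^2/4$.

For the remaining terms, (23) gives

$$
\begin{aligned}
|\delta u\,\delta(P\Psi)|/\Psi_0&\le|km|+cv^2P\,\delta u^2+2|k\,\delta v|\le4\varrho^2,\\
|X_1\partial_vq\,\delta u\,\delta v|/\Psi_0&\le2v^2P(P/40+c)\,|k\,\delta v|\le2(1/40+c)\varrho^2,\\
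|X_1\partial_uq|\,\delta u^2/\Psi_0&\le c\phi(P/40+c)k^2\le(1/40+c)\varrho^2.
\end{aligned}
$$

Since $c\le1/80$, they contribute at most $\frac{17}{80}\Psi_0\varrho^2$. Thus $\mathcal T[X]\le0$.

Next, $v\,\partial_vq\ge0$, and $u\,\partial_uq\ge0$ for $u\le0$. For $u>0$,

$$
|u\,\partial_uq|\le acu\,\phi^a\le acu\,e^{-acu}\le1.
$$

So $\mathcal T[-x]\le-\frac12\delta x^TM\delta x$, and $f\in\mathcal C(\alpha,\chi,w_{\theta,\ell})$ for every $K\ge1$.

*Step 4: a test function.* Below, $C$ denotes large constants independent of $x$ and $K$. Put

$$
Y=u+\Gamma(S)-c\log(1+v^2),\qquad\Gamma(S)=\frac1{640}\int_0^S\frac{P(r)}{1+r}\,dr.
$$

The function $\Gamma$ is bounded. By (23), $\frac12\le\partial_uY\le1$, $|\nabla Y|\le C$ and $v\,\partial_vY\le1$. Consequently,

$$
X\cdot\nabla Y\ge\Psi\Big[\frac P{160}-c-4(1+v^2)\Gamma'+4c\Big]\ge3c\Psi,\qquad x\cdot\nabla Y\le\max\{u,u/2\}+1. \tag{25}
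$$

Moreover,

$$
\frac{\Gamma''}{\Gamma'}=-\frac{1-a}{2S}-\frac{3+a}{2(1+S)}.
$$

Together with (23), this shows that $|\partial_u^2Y|+|\partial_u\partial_vY|\le C$ and $\partial_v^2Y\ge2a\Gamma'-C$. Hence

$$
z^T(\nabla^2Y)z\ge C^{-1}s^{a-1}z_2^2-C|z|^2. \tag{26}
$$

In particular, $\mathcal L_0Y\ge-C$ everywhere.

Suppose $s(x)\le r\le2$ and $|z|\le1$. Along the segment from $x$ to $x+z$, the function $\phi$ changes by a factor of at most $e^c$. So $s\le3r+|z_2|$ there, and

$$
s^{a-1}z_2^2\ge\tfrac14r^{a-1}\min\{z_2^2,r^2\}.
$$

Taylor's formula, (26) and (22) now give

$$
\mathcal L_0Y(x)\ge C^{-1}r^{1+a-\beta}-C\qquad\text{whenever }s(x)\le r\le2. \tag{27}
$$

Let $\Lambda=Ke^{cu}$, and suppose $\Lambda\ge1$. If $|v|\ge\Lambda^{-1/4}$, then $\Psi\ge\Lambda^{1/2}$. Otherwise (27) applies with $r=2\Lambda^{-1/4}$. Setting $\omega=\min\{\frac12,\frac14(\beta-1-a)\}>0$, we conclude that

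$$
3c\Psi+\mathcal L_0Y\ge C^{-1}K^\omega e^{\omega cu}-C. \tag{28}
$$

After enlarging $C$, this also holds when $\Lambda<1$.

*Step 5: explosion.* Up to the explosion time, Itô's formula, (25) and (28) yield

$$
Y(x(t))\ge Y(x_0)+\int_0^tB(u(t'))\,dt'+\mathcal N(t),
$$

where

$$
B(u)=C^{-1}K^\omega e^{\omega cu}-2\alpha\max\{u,u/2\}-C.
$$

The process $\mathcal N$ is the sum of two terms. One is a martingale whose predictable variation is at most $Ct$. The other is a constant multiple of the centered total variation of $L_1$, whose mean has been absorbed in $B$. By the strong laws of large numbers, $\mathcal N(t)=o(t)$ almost surely on the event of non-explosion.

Choose $K$ so large that $B(u)\ge1+u_+^2$ for all $u$. This is possible because the linear term suffices for $u\le-(C+1)/\alpha$, and the exponential dominates on the remaining half-line.

On the event of non-explosion, $J(t)=\int_0^tB(u(t'))\,dt'$ is finite for all $t$, and $J(t)\ge t$. Since $Y\le u+\sup\Gamma$, we have $u(t)\ge J(t)-o(t)\ge J(t)/2$ for large $t$. Then $J'\ge J^2/4$ for almost every large $t$, which forces $J$ to become infinite in finite time. So non-explosion has probability zero. ∎

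**Remark 4.** For $\theta\ge1$, the metric above satisfies $|M-I|\le\kappa^2$ and $|\nabla q|\le2\kappa^2$. Thus Brownian noise of any given amplitude can cause explosion even when the metric is arbitrarily $C^1$-close to the identity. The hypothesis on second derivatives in [3, 5] cannot simply be dropped.

## 6 Conclusion

In dimension at least two, and for each admissible modulus of a uniformly bounded metric, Theorem 3 characterizes the additive Lévy noises against which contraction guarantees an error bounded in probability. Shot noise and white noise lie at the two ends of a scale on which metric smoothness $\theta$ corresponds to a small-jump moment of order $1+\theta/2$. For centered noise, Theorem 2 shows that the worst-case error ball is, up to constants, the linear one plus $R/\alpha$. The quantity $R$ is additive over independent components of the noise, which gives a two-sided form of the Lévy–Khintchine analogy drawn by Han and Chung.

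Two questions remain open here. Our converse results use a direction transverse to the induced drift, so they do not cover scalar systems. They also use arbitrarily large gains, and we have not determined the worst-case error under a prescribed bound on the Jacobian.
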